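\documentclass[a4paper,12pt]{article}
\usepackage[margin=20mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\rE}{\mathrm{E}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dimH}{\dim_{\mathrm H}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{prob}[thm]{Problem}

\title{Dimension-Free Robust Optimization without a Unique Optimum:\\
Tight Bounds on the Exceptional Set for Normal Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ellipsoidal robust optimization protects a decision against estimation error, at a cost that grows with the scale of the ellipsoid.
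Yabe and Maehara gave a value-at-risk guarantee at scale $L/\sqrt n$, with $L$ independent of the parameter dimension $d$, for problems with a unique optimum.
For normal samples, we determine how far this guarantee extends when uniqueness is dropped.
Call a parameter exceptional if, for all large $n$, no algorithm for choosing the scale attains the guarantee there.
For a fixed confidence level above $1/2$, large $L$, $d\ge 2L^2$, and at most $\exp(L^{2/3})$ constraints, we prove that the smallest possible Hausdorff codimension of the exceptional set is $L^2-\Theta(L^{4/3})$.
The bound on the exceptional set needs no convexity or continuity, and a smooth convex problem matches it.
Its hard parameters form a fractal of codimension $k$ that requires $L=\sqrt k+\Theta(k^{1/6})$, which exceeds the chi-quantile with $k$ degrees of freedom by an unbounded amount.
\end{abstract}

\section{Introduction}\label{secIntro}
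\subsection{Problem Setting}
We work in the framework of Yabe and Maehara~\cite{YM}.
A \emph{problem} consists of a domain $\cX$, an objective $f$, and $K$ uncertain constraints
\[
g_i(x,\theta)=v_i(x)^\top\theta+b_i(x)\ge0,\qquad i=1,\dots,K,\qquad \theta\in\bR^d .
\]
(The terms $b_i$ are represented in~\cite{YM} by a dummy parameter.)
Write $\|v\|_\Sigma=(v^\top\Sigma v)^{1/2}$.
The robust solution $x(\lambda;\theta,\Sigma)$ at scale $\lambda\ge0$ solves
\begin{equation}\label{robust}
\min_{x\in\cX} f(x)\quad\text{s.t.}\quad g_i(x,\theta)\ge\lambda\|v_i(x)\|_\Sigma,\quad i=1,\dots,K .
\end{equation}
We assume only that the data of the problem are Borel, that the minimum is attained whenever \eqref{robust} is feasible, and that a Borel choice of minimizer is fixed.
If \eqref{robust} is infeasible, its solution is assigned the value $\infty$.

Throughout, the $n$ samples are i.i.d.\ normal with unknown mean $\theta^*$ and a fixed nonsingular covariance, which a change of coordinates makes $I_d$.
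Let $\hat\theta_n$ and $\hat\Sigma_n$ be the sample mean and covariance, and put
\[
Z=\sqrt n(\hat\theta_n-\theta^*),\qquad \hat x_n(\lambda)=x(\lambda;\hat\theta_n,\hat\Sigma_n),\qquad x^*(\lambda)=x(\lambda;\theta^*,I_d).
\]
Let $f^*(x)$ equal $f(x)$ if $x$ satisfies the constraints at $\theta^*$, and $\infty$ otherwise.
An algorithm maps the samples to a scale $\hat\lambda$.
The guarantee studied in~\cite{YM} has the form
\begin{equation}\label{G}
\VaR_\delta\bigl[f^*(\hat x_n(\hat\lambda))\bigr]\le f\bigl(x^*(L/\sqrt n)\bigr),
\end{equation}
where $\VaR_\delta$ is the $(1-\delta)$-quantile.
It says that, with probability at least $1-\delta$, the decision is truly feasible and as good as any decision with true margin $L/\sqrt n$.

The \emph{exceptional set} $\cU_L$ consists of those $\theta^*$ at which, for all large $n$, no algorithm satisfies~\eqref{G}.
Algorithms tailored to $\theta^*$ are allowed.
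\begin{prob}\label{problem}
Given $\delta$ and $L$, how small can the Hausdorff codimension $d-\dimH\cU_L$ be?
\end{prob}

\subsection{Known Guarantees}
Let $\chi_d$ be the chi distribution function with $d$ degrees of freedom.
A confidence ellipsoid gives~\eqref{G} for every problem, with $L$ of the order of $\chi_d^{-1}(1-\delta)\approx\sqrt d$.
Empirical domain reduction~\cite{YM} lowers this asymptotically to $L=O(\sqrt{\log(2K/\delta)})$, provided that the nearly optimal solutions at $\theta^*$ shrink to a single point.
The reduced domain always contains the optimal set, so the method does not remove the dimension when that set is large.

\begin{ex}\label{exSubspace}
Fix a subspace of codimension $k$.
Suppose that the robust solution has a binding constraint whose normal points from this subspace to $\hat\theta_n$; Lemma~\ref{lemRealize} provides such a problem.
If $\theta^*$ lies in the subspace, the normalized error along the normal has law $\chi_k$.
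Hence \eqref{G} requires $L\ge\chi_k^{-1}(1-\delta)=\sqrt k+O(1)$ there, and $\cU_L$ can have codimension $L^2+O(L)$. \qed
\end{ex}

Two questions arise.
Does the codimension of $\cU_L$ grow with $L$ for every problem, uniformly in $d$?
If so, are subspaces the worst case?

\subsection{Our Approach and Results}
The answers are yes and no, respectively, and the excess over subspaces has an exact order.

\begin{thm}[Summary of Theorems~\ref{thmUpper} and~\ref{thmLower}]\label{thmMain}
Fix $0<\delta<1/2$. Let $L$ be large and $d\ge2L^2$.
For normal samples, over all problems with at most $\exp(L^{2/3})$ uncertain constraints,
\[
\inf\,(d-\dimH\cU_L)=L^2-\Theta(L^{4/3}),
\]
with constants depending only on $\delta$.
The same holds over smooth convex problems.
\end{thm}

In other words, a set of codimension $k$ can force $L=\sqrt k+\Theta(k^{1/6})$ and no more, however large $d$ is.

The positive half is attained by a deterministic scale and gives more.
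For any $\rho>0$, some $L=O_{\delta,\rho}(\sqrt{k+\log (2K)})$ satisfies~\eqref{G} for all but a fraction $\rho$ of sample sizes, in logarithmic density, at every parameter outside a set of codimension at least $k$.
Some sample sizes must be excluded: there are problems in which almost every parameter needs a constant arbitrarily close to $\chi_d^{-1}(1-\delta)$ infinitely often (Proposition~\ref{propSparse}).

The proof has three steps.

\subsubsection{Entropy Bound}
Put a prior on the parameters where \eqref{G} fails.
An optimizer can systematically align a constraint only with the part of the error that the data reveal, namely $\rE[Z\mid\hat\theta_n]$.
The mean square of this vector, averaged over $\log n$, measures the codimension of the prior.
This explains the leading term $L^2$.

\subsubsection{Cube-Root Concentration}
Failure of \eqref{G} concerns an event of probability only $\delta$, so a first-moment argument would lose a factor $\delta$.
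We show that, given the parameter, $\|\rE[Z\mid\hat\theta_n]\|^2$ fluctuates by $O(k^{2/3})$ on average over sample sizes, for every prior of codimension $k$ in any dimension.

\subsubsection{Fractal Construction}
For the converse, we build a self-similar set from a random tree.
The sample mean identifies an ancestor of $\theta^*$, and a deeper ancestor reveals more of the error.
The identified depth behaves like the minimizer of a Brownian motion with parabolic drift, whose fluctuation has the required order.

\subsection{Related studies}
Locally simultaneous inference~\cite{ZF} refines the simultaneous bounds of~\cite{Berk} by restricting attention to plausible selections.
Like~\cite{YM}, it gains when few selections remain plausible.
Dimension-free feasibility can also be obtained by validating on held-out data~\cite{LQ}, or by asking for a Bayesian guarantee~\cite{Gupta}, which selection does not affect~\cite{Dawid}.
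We keep the full-sample solution and evaluate it at each fixed parameter.

For a linear objective over a fixed convex body, the parameters with an optimal face of dimension $k$ have codimension at least $k$~\cite{AK}.
This is the closest geometric result that we know.
It does not address Problem~\ref{problem}: with uncertain constraints, every parameter may have a $d$-dimensional optimal set, as in our examples.

The link between Gaussian estimation and the dimension of a prior is due to Guionnet and Shlyakhtenko~\cite{GS} and Wu and Verd\'u~\cite{WV}.
Accumulating information over sample sizes to bound an exceptional set follows the treatment of superefficiency in~\cite{BH}, and bounding selection bias by the entropy of an index follows~\cite{RZ}.
Deriving concentration of posterior quantities from that of a log-likelihood, after averaging over noise levels, is standard in Bayesian inference~\cite{Barbier}.
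Our version depends on the codimension rather than on $d$.
The construction borrows superposition coding~\cite{Cover}, Shannon's spherical-cap bound for random codes~\cite{Shannon}, and cube-root asymptotics~\cite{Chernoff,KP}.

\section{Preliminary}\label{secPre}
\subsection{Technical lemmas}
\begin{lem}[Poincar\'e inequality and second-order Stein identity; see~\cite{BLM,BZ}]\label{lemGauss}
Let $Z\sim\cN(0,I_d)$. For smooth $F:\bR^d\to\bR$ and smooth Lipschitz $\varphi:\bR^d\to\bR^d$,
\begin{gather*}
\mathrm{Var}\,F(Z)\le\rE\|\nabla F(Z)\|^2,\\
\rE\bigl(Z^\top\varphi(Z)-\mathrm{div}\,\varphi(Z)\bigr)^2=\rE\|\varphi(Z)\|^2+\rE\,\mathrm{tr}\bigl[(\nabla\varphi(Z))^2\bigr].
\end{gather*}
\end{lem}

\begin{lem}[Information and estimation error~\cite{GSV}]\label{lemIMMSE}
Let $X_t=t\theta+B_t$, where $\theta$ is bounded and $B$ is an independent standard Brownian motion.
The mutual information of $\theta$ and $X_h$ is $\frac12\int_0^h\rE\|\theta-\rE[\theta\mid X_t]\|^2dt$.
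\end{lem}

\begin{lem}[Chernoff's distribution~\cite{Chernoff,KP}]\label{lemChernoff}
Let $W$ be a two-sided Brownian motion and $c>0$.
Then $\tau^2+cW(\tau)$ has almost surely a unique minimizer, whose law has a symmetric density.
If continuous processes converge in law to this process on every compact interval and their minimizers are tight, then the minimizers converge in law.
\end{lem}

\subsection{Posterior estimation error}\label{subsecPost}
Let $\theta$ have a finitely supported prior $\nu$ on $\bR^d$, and put $X_t=t\theta+B_t$ and $Y_t=X_t/t$.
Thus $Y_n$ models the sample mean.
Let $S$ be a random variable independent of $(\theta,B)$; it will model the sample covariance.
Let $\cF_t$ be generated by $S$ and $(X_s)_{s\le t}$, and let $p_t$ be the density of $Y_t$. Define
\begin{gather*}
m_t=\rE[\theta\mid\cF_t],\qquad \Gamma_t=\mathrm{Cov}(\theta\mid\cF_t),\qquad M_t=\rE[B_t\mid\cF_t]=X_t-tm_t,\\
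V(t)=\rE\|M_t\|^2,\qquad J(t)=V(t)/t\in[0,d],\qquad G_t=\log p_t(Y_t).
\end{gather*}
We collect some standard filtering identities.

\begin{lem}\label{lemFilter}
The process $M$ is a martingale, and $V'(t)=\rE\,\mathrm{tr}[(I_d-t\Gamma_t)^2]$.
As a function of $X_t$, the vector $M_t=-\nabla\log p_t(Y_t)$ has Jacobian $I_d-t\Gamma_t$.
For an $(\cF_t)$-Brownian motion $\beta$,
\begin{equation}\label{eqG}
dG_t=\frac{\|M_t\|^2}{2t^2}\,dt-\frac{M_t^\top d\beta_t}{t}.
\end{equation}
\end{lem}

\section{Dimension Bound for Arbitrary Problems}\label{secUpper}
\subsection{From violation to alignment}
Put $z=\sqrt{2\log(4K/\delta)}$ and let $L>z+2$. We use the deterministic scale
\[
\lambda_n=(L-z-1)/\sqrt n .
\]
Let $\cB_n$ be the set of $\theta^*$ at which $\hat\lambda=\lambda_n$ fails to satisfy~\eqref{G}.

\begin{lem}\label{lemAlign}
For all large $n$ there are Borel functions $u_1,\dots,u_K$ of $(\hat\theta_n,\hat\Sigma_n)$, with values in the unit ball, such that at every $\theta^*\in\cB_n$,
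\[
\Prob\Bigl(\max_i u_i^\top Z>L-z-2\Bigr)>\delta/2 .
\]
\end{lem}

\subsection{An inequality at one sample size}
The next proposition is the main estimate.
The coefficient of $J$ is one, and the probability $p$ affects only the remainder.

\begin{prop}\label{propOne}
In the setting of Section~\ref{subsecPost}, fix $t,\ell>0$ and $p,h\in(0,1]$.
Let $u_1,\dots,u_K$ be $\cF_t$-measurable vectors of norm at most one.
Suppose that $\Prob(\max_i u_i^\top B_t/\sqrt t>\ell\mid\theta)\ge p$ for all $\theta$ in a set $\cB$. Then
\[
\ell^2\nu(\cB)\le J(t)+3e(t)/p,
\]
where $\Delta(t)=\bigl(V((1+h)t)-V(t)\bigr)/t$ and
\[
e=4\sqrt{2J+V'}+2\Delta+\frac{6\sqrt{hJ+\Delta}+8\log(K+1)}{h}.
\]
\end{prop}

If $J$ has average $k$ over $\log t$, then $V'$ and $\Delta$ have averages about $k$ and $hk$.
The remainder is governed by $hk+\sqrt{k/h}$, which is of order $k^{2/3}$ at $h=k^{-1/3}$.

\subsection{Theoretical analysis}
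\begin{thm}\label{thmUpper}
There is an absolute constant $C$ with the following property.
Let $\delta\in(0,1)$, $\rho\in(0,1]$, $L>z+2$, and
\[
\kappa=\rho L^2-\frac C\delta\bigl(L^{4/3}+zL\bigr).
\]
For normal samples and every problem with $K$ uncertain constraints,
\[
\dimH\Bigl\{\theta^*:\ \limsup_{N\to\infty}\frac1{\log N}\sum_{n\le N}\frac{\mathbf 1\{\theta^*\in\cB_n\}}{n}\ge\rho\Bigr\}\le\max\{0,d-\kappa\}.
\]
\end{thm}

For $\rho=1$ this set contains $\cU_L$.
If $K\le\exp(L^{2/3})$, then $zL=O_\delta(L^{4/3})$, which gives one half of Theorem~\ref{thmMain}.

\section{Matching Construction}\label{secLower}
\subsection{Realizing a direction field by a convex problem}
Call a problem \emph{smooth convex} if $\cX$ is compact and convex, $f$ is convex and $C^\infty$, and each $g_i$ is affine in $x$.
Such a problem can make its binding constraint follow a prescribed field of directions.

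\begin{lem}\label{lemRealize}
Let $\Omega\subseteq(0,\infty)\times\bR^d$ be open, and let $u$ be a smooth map from $\Omega$ to the unit sphere of $\bR^d$.
There is a smooth convex problem with $2d+2$ uncertain constraints such that, for any fixed $L,\gamma>0$, the following holds with probability tending to one, uniformly in $\|\theta^*\|\le1/2$.

If some $\lambda\ge0$ satisfies $f^*(\hat x_n(\lambda))\le f(x^*(L/\sqrt n))$, then there is a number $s$ with
$\|Z\|_1/d\le\sqrt n\,s\le L+\gamma$ for which either $(s,\hat\theta_n)\notin\Omega$ or $Z^\top u(s,\hat\theta_n)\le L+\gamma$.
\end{lem}

The conclusion covers all $\lambda$ at once, and therefore all algorithms.

\subsection{A random tree and its self-similar set}
We first construct a finite set that is hard over a long range of sample sizes.
In the next two statements $Z\sim\cN(0,I_d)$.

\begin{lem}\label{lemTree}
For every $p<1/2$ there is $c>0$ such that the following holds for all large $d$, with $\sigma=e^{-\sqrt d}$.
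There are a finite set $A\subset\bR^d$ and a unit vector field $u_0$, smooth off a closed null set, with these properties.

(i) The points of $A$ have norm at most $\sqrt{d+1}$ and are more than $\sigma$ apart. Also,
\[
d^{3/2}/2-O(d\log d)\le\log|A|\le d^{3/2}/2 .
\]

(ii) Each $u_0(y)$ is the direction from some point of norm at most $3\sqrt d$ to $y$.

(iii) Let $a\in A$, $d^{-4}\le t\le d^4\sigma^{-2}$, and $y=a+Z/\sqrt t$.
With probability at least $p$, the point $y$ is farther than $\sigma$ from $A\setminus\{a\}$ and $Z^\top u_0(y)\ge\sqrt{d/2}+cd^{1/6}$.
\end{lem}

Iterating this set covers every sample size with a single field.

\begin{prop}\label{propFractal}
For every $p<1/2$ there is $c>0$ such that the following holds for all large $d$.
There are a compact set $E$ in the ball of radius $2\sqrt d$, with $\dimH E\ge d/2-O(\sqrt d\log d)$, and a unit vector field $u$, smooth on an open set of full measure, such that
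\[
\Prob\Bigl(Z^\top u(\theta+Z/\sqrt t)\ge\sqrt{d/2}+cd^{1/6}\Bigr)\ge p\qquad\text{for all }\theta\in E,\ t\ge1 .
\]
\end{prop}

\subsection{Theoretical analysis}
\begin{thm}\label{thmLower}
For every $\delta\in(0,1/2)$ there is $c_\delta>0$ such that, for all large $L$ and all $d\ge2L^2$, some smooth convex problem with at most $4L^2+2$ uncertain constraints satisfies, for normal samples,
\[
\dimH\cU_L\ge d-L^2+c_\delta L^{4/3}.
\]
\end{thm}

This is the other half of Theorem~\ref{thmMain}.
Finally, Theorem~\ref{thmUpper} cannot be strengthened to a guarantee for all large $n$, even at almost every parameter.

\begin{prop}\label{propSparse}
Let $d\ge1$, $\delta\in(0,1)$, and $0<L<\chi_d^{-1}(1-\delta)$.
There is a smooth convex problem with $2d+2$ uncertain constraints such that, for normal samples and Lebesgue-almost every $\theta^*$ with $\|\theta^*\|\le1/2$, there are infinitely many $n$ for which no algorithm satisfies~\eqref{G}.
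\end{prop}

\section{Concluding remarks}
Under normal sampling, a dimension-free guarantee survives without a unique optimum if one excludes a set of parameters of large codimension and a small fraction of sample sizes.
Neither exclusion can be dropped.
The deterministic scale of Theorem~\ref{thmUpper} gives no protection in the excluded cases, so it does not replace an algorithm that must be feasible at every parameter.
We have determined the order of the second term in Theorem~\ref{thmMain}, but not its constant.
Its order for $\delta\ge1/2$, and the case of non-normal samples, remain open.

\appendix
\section{Proofs}
\subsection{Proofs for the statements in Section~\ref{secPre}}
\begin{proof}[Proof of Lemma~\ref{lemFilter}]
The posterior weight of $\theta$ is proportional to $\nu(\theta)\exp(\theta^\top X_t-t\|\theta\|^2/2)$.
Hence $m_t$ is a smooth function of $(t,X_t)$ with Jacobian $\Gamma_t$ in $X_t$, and $\nabla\log p_t(Y_t)=t(m_t-Y_t)=-M_t$.

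The process $\beta_t=X_t-\int_0^tm_s\,ds$ is an $(\cF_t)$-martingale, hence a Brownian motion by L\'evy's characterization.
Since $m$ is a martingale, It\^o's formula gives $dm_t=\Gamma_td\beta_t$.
Thus $dM_t=(I_d-t\Gamma_t)d\beta_t$, which gives the formula for $V'$.

Finally, $dY_t=-t^{-2}M_t\,dt+t^{-1}d\beta_t$ and $\partial_tp_t=-(2t^2)^{-1}\mathrm{tr}\,\nabla^2p_t$.
Therefore $d\,p_t(Y_t)=-p_t(Y_t)M_t^\top dY_t$, and It\^o's formula for the logarithm gives~\eqref{eqG}.
\end{proof}

\subsection{Proofs for the statements in Section~\ref{secUpper}}
\begin{proof}[Proof of Lemma~\ref{lemAlign}]
Let $u_i$ be the unit vector along $v_i(\hat x_n(\lambda_n))$, or zero if that vector is zero or undefined.
The law of $\hat\Sigma_n$ does not depend on $\theta^*$. For large $n$, with probability at least $1-\delta/4$,
\begin{equation}\label{eqCov}
L\,\bigl|\|v\|_{\hat\Sigma_n}-\|v\|\bigr|\le\|v\|\qquad\text{for all }v .
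\end{equation}
Let $\theta^*\in\cB_n$. Then $x^*=x^*(L/\sqrt n)$ exists, since otherwise \eqref{G} is trivial.
With probability at least $1-Ke^{-z^2/2}=1-\delta/4$, we have $v_i(x^*)^\top Z\ge-z\|v_i(x^*)\|$ for all $i$.
On both events,
\[
g_i(x^*,\hat\theta_n)\ge(L-z)\|v_i(x^*)\|/\sqrt n\ge\lambda_n\|v_i(x^*)\|_{\hat\Sigma_n}.
\]
So $\hat x=\hat x_n(\lambda_n)$ exists and $f(\hat x)\le f(x^*)$.

Since \eqref{G} fails, with probability more than $\delta/2$ both events hold and $g_i(\hat x,\theta^*)<0$ for some $i$.
In that case $v_i(\hat x)^\top Z>\sqrt n\lambda_n\|v_i(\hat x)\|_{\hat\Sigma_n}\ge(L-z-2)\|v_i(\hat x)\|$ by~\eqref{eqCov}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{propOne}]
Replacing $\theta$ by $\sqrt t\,\theta$ and $B_s$ by $B_{st}/\sqrt t$, we may take $t=1$.
Put $T=1+h$, and evaluate $J,V',\Delta,e$ at $1$.
Let $\iota$ be the first $i$ with $u_i^\top B_1>\ell$, or $0$ if there is none.
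For $s\ge1$ define
\[
\tilde m_s=\rE[\theta\mid\cF_s,\iota],\qquad \tilde M_s=\rE[B_s\mid\cF_s,\iota]=X_s-s\tilde m_s,\qquad R=\|\tilde M_1\|^2 .
\]
On $\{\iota=i\}$ with $i\ne0$ we have $u_i^\top\tilde M_1\ge\ell$, so $R\ge\ell^2$.
We show that $R$ is close to a function of $\theta$ alone.

\emph{Step 1: the effect of further conditioning.}
The variable $M_1^\top B_1$ has conditional mean $\|M_1\|^2$ given $\cF_1$.
Its mean squared distance from this mean is at most that from the $\cF_1$-measurable variable $\mathrm{tr}(I_d-\Gamma_1)$.
Applying Stein's identity conditionally on $\theta$, and then Lemma~\ref{lemFilter}, gives
$\rE[(M_1^\top(B_1-M_1))^2]\le J+V'$.
Adding the independent increment $B_T-B_1$ increases this by $hJ\le J$.

Let $Q$ be the conditional mean of $B_T$ given any $\sigma$-field containing $\cF_1$.
Expand $\|Q\|^2-\|M_1\|^2=2M_1^\top(Q-M_1)+\|Q-M_1\|^2$. Jensen's inequality gives
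\begin{equation}\label{eqStep1}
\rE\bigl|\|Q\|^2-\|M_1\|^2\bigr|\le2\sqrt{2J+V'}+\rE\|Q-M_1\|^2 .
\end{equation}
Both $M_s$ and $\tilde M_s$ have this form for $1\le s\le T$.

\emph{Step 2: the effect of the index.}
Apply Lemma~\ref{lemIMMSE} to the observation $X_T-X_1$, once given $\cF_1$ and once given $(\cF_1,\iota)$.
Given $\cF_1$, the index $\iota$ is a function of $\theta$.
By the chain rule, the difference of the two informations is the conditional information between $\iota$ and $X_T-X_1$. Hence
\[
\frac12\int_1^T\rE\|\tilde m_s-m_s\|^2ds\le\log(K+1).
\]
Some $s\in[1,T]$ therefore has $\rE\|\tilde M_s-M_s\|^2\le8\log(K+1)/h$.
By Jensen's inequality and orthogonality,
\[
\rE\|\tilde M_1-M_1\|^2\le\rE\|\tilde M_s-M_1\|^2=\rE\|\tilde M_s-M_s\|^2+\rE\|M_s-M_1\|^2 .
\]
The last term is at most $\Delta$, so \eqref{eqStep1} yields
\begin{equation}\label{eqStep2}
\rE\bigl|R-\|M_1\|^2\bigr|\le2\sqrt{2J+V'}+\Delta+8\log(K+1)/h .
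\end{equation}

\emph{Step 3: a short time average.}
Let $D=\int_1^T\|M_s\|^2s^{-2}ds$. Since $\int_1^Ts^{-2}ds=h/T$, inequality~\eqref{eqStep1} gives
\begin{equation}\label{eqStep3}
\rE\bigl|TD/h-\|M_1\|^2\bigr|\le2\sqrt{2J+V'}+\Delta .
\end{equation}
By \eqref{eqG}, $D=2(G_T-G_1)+2\int_1^Ts^{-1}M_s^\top d\beta_s$.
The stochastic integral has second moment $\rE D\le h(J+\Delta)/T\le(hJ+\Delta)/T$.

Given $\theta$, the difference $G_T-G_1$ is a function of the independent normal vectors $B_1$ and $B_T-B_1$.
Its gradients in these vectors are $M_1-M_T/T$ and $-M_T/T$.
The Poincar\'e inequality and the martingale property give
\begin{align*}
\rE\,\mathrm{Var}(G_T-G_1\mid\theta)&\le\rE\|M_1-M_T/T\|^2+h\,\rE\|M_T/T\|^2\\
&=\frac{h^2J+\Delta}{T^2}+\frac{h(J+\Delta)}{T^2}=\frac{hJ+\Delta}{T}.
\end{align*}
Let $q(\theta)$ be the positive part of $(2T/h)\rE[G_T-G_1\mid\theta]$. Since $D\ge0$ and $T\le2$,
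\begin{equation}\label{eqStep4}
\rE|TD/h-q(\theta)|\le\frac{4T}h\sqrt{\frac{hJ+\Delta}T}\le\frac{6\sqrt{hJ+\Delta}}h .
\end{equation}

\emph{Step 4: conclusion.}
Adding \eqref{eqStep2}--\eqref{eqStep4} gives $\rE|R-q(\theta)|\le e$.
Also $\rE R\le J+e$ by \eqref{eqStep2}, so $\rE q(\theta)\le J+2e$.
For $\theta\in\cB$ we have $R\ge\ell^2$ with conditional probability at least $p$, and thus
$\ell^2\le q(\theta)+p^{-1}\rE[\,|R-q(\theta)|\mid\theta]$.
The right side is nonnegative for every $\theta$, so integration gives $\ell^2\nu(\cB)\le J+2e+e/p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmUpper}]
Put $h=L^{-2/3}+z/L$ and $\ell=L-z-2$.
We may assume $\kappa>0$; taking $C\ge1$, this implies $h<1$.
Fix a bounded ball and $0<\rho'<\rho$.
Let $E_N$ be the set of $\theta$ in the ball with $\sum_{n\le N}\mathbf 1\{\theta\in\cB_n\}/n\ge\rho'\log N$.
If $E_N$ is nonempty, let $\nu$ be uniform on a maximal $N^{-1/2}$-separated subset of it, of size $P_N$.
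A bar denotes the average over $[1,N]$ with respect to $dt/(t\log N)$.
All $O(1)$ and $o(1)$ terms below refer to $N\to\infty$ and are uniform in $\nu$.

Separation gives $p_N\le C_dN^{d/2}/P_N$ for a constant $C_d$.
Since $\nu$ lies in a fixed ball, $\rE G_1\ge-O(1)$.
Taking expectations in~\eqref{eqG},
\begin{equation}\label{eqEntropy}
\bar J\log N=2\rE[G_N-G_1]\le d\log N-2\log P_N+O(1).
\end{equation}

Next we bound $\bar J$ from below.
For $t\in[n,n+1)$, let $S$ have the law of $\hat\Sigma_n$.
For normal samples $\hat\theta_n$ and $\hat\Sigma_n$ are independent.
Given $\theta$, the law of $(Y_t,S)$ is therefore within total variation $\delta/4$ of that of $(\hat\theta_n,\hat\Sigma_n)$ once $n$ is large.
Since $B_t/\sqrt t=\sqrt t(Y_t-\theta)$ and $t\ge n$, Lemma~\ref{lemAlign} lets us apply Proposition~\ref{propOne} with $\cB=\cB_n$ and $p=\delta/4$.
Averaging over $t$ gives
\begin{equation}\label{eqAvg}
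\rho'\ell^2\le\bar J+12\bar e/\delta+o(1).
\end{equation}
We have $V'=J+tJ'$, $\Delta(t)=(1+h)J((1+h)t)-J(t)$, and $0\le J\le d$.
Hence $\overline{V'}=\bar J+o(1)$ and $\bar\Delta=h\bar J+o(1)$. By concavity,
\[
\bar e\le4\sqrt{3\bar J}+2h\bar J+6\sqrt{2\bar J/h}+8\log(K+1)/h+o(1).
\]
If $\bar J\le L^2$, each of the four terms is at most an absolute constant times $hL^2$, because $h\ge L^{-2/3}$ and $\log(K+1)\le z^2\le h^2L^2$.
Also $\ell^2\ge L^2-6hL^2$.
Thus \eqref{eqAvg} gives $\bar J\ge\kappa'-o(1)$, where $\kappa'=\rho'L^2-ChL^2/\delta$.
This is trivially true if $\bar J>L^2$.

By \eqref{eqEntropy}, $E_N$ is covered by at most $N^{(d-\kappa'+o(1))/2}$ balls of radius $N^{-1/2}$.
Every point of the ball that belongs to the set in the theorem lies in $E_{2^j}$ for infinitely many $j$.
For $\alpha>\max\{0,d-\kappa'\}$ the series $\sum_jP_{2^j}2^{-j\alpha/2}$ converges, so these points have zero $\alpha$-dimensional Hausdorff measure.
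Let $\rho'\uparrow\rho$ and take a countable union of balls.
\end{proof}

\subsection{Proofs for the statements in Section~\ref{secLower}}
\begin{proof}[Proof of Lemma~\ref{lemRealize}]
The variables are $s_1,\dots,s_d\in[0,1]$, vectors $y,w\in\bR^d$ with $\|y\|\le1$ and $\|w\|\le2$, and $c\in[-2,2]$.
Write $s=d^{-1}\sum_js_j$. The uncertain constraints are
\[
|\theta_j-y_j|\le s_j\quad(j=1,\dots,d),\qquad |\theta^\top w-c|\le s .
\]

\emph{The objective.}
Take nonnegative bump functions $\phi_j$, compactly supported in $\Omega$, whose positivity sets cover $\Omega$.
If $\varepsilon_j>0$ decreases fast enough, then $\phi=\sum_j\varepsilon_j\phi_j$ and $\psi=2\phi u$, extended by zero, are smooth on $\bR\times\bR^d$.
They vanish for $s\le0$, so on the domain they and their first two derivatives are $O(s)$.

Put $F=\phi(s,y)w-\psi(s,y)$, so that $\|F\|\le4\phi$.
Differentiate along a direction $(\dot s,\dot y,\dot w)$, and write $a=\|(\dot s,\dot y)\|$.
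Then $\dot F=\phi\dot w+O(sa)$ and $\ddot F=O(sa\|\dot w\|+sa^2)$.
For constants $C_0,C_1$ it follows that
\[
(\|F\|^2)''=2\|\dot F\|^2+2F^\top\ddot F\ge\phi^2\|\dot w\|^2-C_0\,sa\,\phi\|\dot w\|-C_0s^2a^2\ge-C_1s^2a^2 .
\]
On the other hand,
\[
\bigl(s^2(8+\|y\|^2)\bigr)''=2(8+\|y\|^2)\dot s^2+8s\dot s\,y^\top\dot y+2s^2\|\dot y\|^2\ge2\dot s^2+s^2\|\dot y\|^2\ge s^2a^2 .
\]
So $\Psi=C_1s^2(8+\|y\|^2)+\|F\|^2$ is convex in $(s,y,w)$.
For some $C_2$ it satisfies $0\le\Psi\le C_2s^2$ and $\|\nabla\Psi\|\le C_2s$.
Set $f=s+\varepsilon\Psi$, where $0<\varepsilon<1/(C_2(d+3))$.

\emph{The robust solution.}
Suppose $\|\hat\theta_n\|\le1$. Put $\hat\sigma_j=(\hat\Sigma_n)_{jj}^{1/2}$, $\bar\sigma=d^{-1}\sum_j\hat\sigma_j$, and $s_0=\lambda\bar\sigma$.
Every robustly feasible point has $s\ge s_0+\|y-\hat\theta_n\|_1/d$.
If $s>s_0$, replace the point by
\[
s_j'=\lambda\hat\sigma_j,\qquad y'=\hat\theta_n,\qquad w'=(s_0/s)w,\qquad c'=\hat\theta_n^\top w' .
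\]
The new point is robustly feasible, and $\Psi$ changes by at most $C_2s(1+d+2/s)(s-s_0)\le C_2(d+3)(s-s_0)$.
Thus $f$ strictly decreases, and every minimizer has $s=s_0$ and $y=\hat\theta_n$.

If $(s,\hat\theta_n)\in\Omega$, then $\phi>0$ there.
Hence $w$ is the projection of $2u=2u(s,\hat\theta_n)$ onto $\{\|w\|_{\hat\Sigma_n}\le\bar\sigma,\ \|w\|\le2\}$.
As $\hat\Sigma_n\to I_d$, this set tends to the unit ball, so uniformly in $\lambda$,
\begin{equation}\label{eqW}
w=u+o_P(1),\qquad |\hat\theta_n^\top w-c|\le s\bigl(1-\|w\|_{\hat\Sigma_n}/\bar\sigma\bigr)=s\cdot o_P(1).
\end{equation}

Taking $s_j=L/\sqrt n$, $y=\theta^*$, $w=0$, $c=0$ shows that $f(x^*(L/\sqrt n))\le L/\sqrt n+O(1/n)$.
Suppose that $f^*(\hat x_n(\lambda))$ is at most this value. Then $\sqrt n\,s\le L+o(1)$ and the true constraints hold.
The first $2d$ of them give $\|Z\|_1/d\le\sqrt n\,s$.
If $(s,\hat\theta_n)\in\Omega$, the last two and \eqref{eqW} give $Z^\top u\le L+o_P(1)$.
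\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemTree}]
Asymptotic notation refers to $d\to\infty$. Put
\[
\eta=d^{-1/2},\qquad \sigma_l=e^{-\eta l},\qquad b=\bigl\lfloor d^{-5}e^{\eta(d-1)/2}\bigr\rfloor,\qquad H=2d,
\]
so that $\sigma_d=\sigma$.
Consider a tree of depth $H$ in which nodes of depth less than $d$ have $b$ children and the other internal nodes have one.
Place the root at $0$.
Displace each node of depth $l$ from its parent by an independent $\cN(0,(\sigma_{l-1}^2-\sigma_l^2)I_d)$ vector.
Give each leaf a \emph{tip}, displaced from it by an independent $\cN(0,\sigma_H^2I_d)$ vector.
The \emph{score} at $y$ of a node of depth $l$ and position $\vartheta$ is $\|y-\vartheta\|^2/\sigma_l$.

\emph{Step 1: regular paths.}
For a path with positions $\vartheta_0,\dots,\vartheta_H$ and tip $a$, put $\xi_l=(a-\vartheta_l)/\sigma_l$.
With $\omega^2=1-e^{-2\eta}$ and independent standard normal vectors $\zeta_1,\dots,\zeta_{H+1}$,
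\[
\xi_H=\zeta_{H+1},\qquad \xi_{l-1}=e^{-\eta}\xi_l+\omega\zeta_l .
\]
Call the path \emph{regular} if, for all $l,i,j$,
\begin{equation}\label{eqReg}
\bigl|\|\xi_l\|^2-d\bigr|\le1,\qquad \bigl|\zeta_i^\top\zeta_j-d\,\mathbf 1\{i=j\}\bigr|\le\sqrt d\log d .
\end{equation}
Reveal $\zeta_{H+1},\zeta_H,\dots$ in turn.
We claim that, given any past satisfying \eqref{eqReg}, the next step satisfies it with probability at least $1/d$.

The new inner-product conditions fail with probability $e^{-\Omega(\log^2d)}$.
The norm condition has probability $\Theta(d^{-1/2})$ at the first step.
At later steps,
$\|\xi_{l-1}\|^2=(e^{-\eta}\|\xi_l\|+\omega U)^2+\omega^2Q$,
where $U\sim\cN(0,1)$ and $Q$ is an independent chi-square variable with $d-1$ degrees of freedom.
With probability at least $1/2$ we have $|Q-d|\le3\sqrt d$.
Then $\|\xi_{l-1}\|^2-d$ is $O(1)$ at $U=0$ and has slope $\Theta(d^{1/4})$ for $|U|\le1$.
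It therefore lies in $[-1,1]$ with probability $\Omega(d^{-1/4})$.
This proves the claim, and a path is regular with probability at least $d^{-H-1}$.

On a regular path, uniformly over $l<j$ with $x=\eta(j-l)\le2d^{-1/5}$,
\begin{equation}\label{eqInc}
\|\xi_l-\xi_j\|^2=(2+o(1))\,dx .
\end{equation}
Indeed, $\xi_l-e^{-x}\xi_j$ is a combination of at most $2d^{3/10}$ of the $\zeta_i$, with squared coefficients summing to $1-e^{-2x}$.
By \eqref{eqReg} and Gershgorin's theorem, their Gram matrix has eigenvalues $(1+o(1))d$.
The remaining term $(1-e^{-x})\xi_j$ has norm $o(\sqrt{dx})$.

\emph{Step 2: competitors off the path.}
Call $y$ \emph{misleading} for a path if some node off the path scores no more than the best node on it, or if another tip is within $\sigma$ of $y$.
Condition on the path and its tip, and fix $y$.

At most $b^{l-i}$ nodes of depth $l$ leave the path just after depth $i$, where $i<d$.
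Such a node scores no more than $\vartheta_i$ only if it lies within $q\|y-\vartheta_i\|$ of $y$, where $q=e^{-\eta(l-i)/2}$.
Its direction from $\vartheta_i$ is uniform, and must then fall in a cap of angular radius $\arcsin q$.
This cap has measure at most $q^{d-1}$, because
\[
\int_0^q\frac{x^{d-2}}{\sqrt{1-x^2}}\,dx\le q^{d-1}\int_0^1\frac{x^{d-2}}{\sqrt{1-x^2}}\,dx .
\]
These nodes contribute probability at most $\sum_{i<d}\sum_{l>i}d^{-5(l-i)}\le2d^{-4}$.

At most $b^{d-i}$ tips leave the path just after depth $i$.
Each has law $\cN(\vartheta_i,\sigma_i^2I_d)$, so it is within $\sigma$ of $y$ with probability at most $(\sigma/\sigma_i)^d=e^{-\eta d(d-i)}$.
The tips contribute at most $2d^{-5}$.
Hence $y$ is misleading with probability at most $3d^{-4}$.

Take a grid of $O(d^{3/2})$ values of $t$ in $[d^{-4},d^4\sigma^{-2}]$, with mesh $1/d$ in $\log t$.
Call a regular path \emph{good} if no other tip is within $\sigma$ of its tip $a$, and if
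$\Prob_Z(a+Z/\sqrt t\text{ is misleading})\le1/d$ at every grid value.
By Markov's inequality, a regular path is good with conditional probability $1-O(d^{-3/2})$.
So some realization, with distinct node positions, has at least $b^dd^{-H-1}/2$ good paths. Fix it.
The normal laws at neighbouring values of $t$ differ by $O(d^{-1/2})$ in total variation.
Hence, for a good path, $a+Z/\sqrt t$ is misleading with probability $o(1)$ throughout the range of $t$.

Let $A$ be the set of tips of good paths. Since $a=\xi_0$, property (i) holds.
Let $u_0(y)$ be the direction to $y$ from the node of least score among those on good paths.
It is smooth off finitely many spheres, hyperplanes, and points.
These nodes have norm at most $2\sqrt{d+1}$, so (ii) holds.

\emph{Step 3: the depth selected on the path.}
Fix a good path and $t$ in the range, and put $y=a+Z/\sqrt t$ and $x_l=\log(\sigma_l\sqrt t)$.
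All estimates below hold along arbitrary sequences of such choices, hence uniformly.
We have $y-\vartheta_l=(Z+e^{x_l}\xi_l)/\sqrt t$, so the score of $\vartheta_l$ is $F_l/\sqrt t$, where
\[
F_l=e^{x_l}\|\xi_l\|^2+2\xi_l^\top Z+e^{-x_l}\|Z\|^2 .
\]
By Lemma~\ref{lemChernoff}, choose $\alpha>0$ so that the minimizer of $\tau^2+2\sqrt2\,W(\tau)$ is below $-\alpha$ with probability $p'>p$.
We claim that the minimizer of $F_l$ satisfies
\begin{equation}\label{eqDeep}
x_l\le-\alpha d^{-1/3}
\end{equation}
with probability at least $p'-o(1)$.

This is trivial if $x_0\le-\alpha d^{-1/3}$.
Otherwise, extend $(\xi_l)$ to $\lceil2\sqrt d\rceil$ negative indices so that \eqref{eqReg} still holds; the argument of Step 1 shows that this is possible.
The added indices violate \eqref{eqDeep}, so it suffices to prove the claim for the extended sequence.
Since $x_H<-1$, the points $x_l$ now span $[-1,1]$ with mesh $\eta$.

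With probability $1-o(1)$,
\begin{equation}\label{eqTyp}
\bigl|\|Z\|^2-d\bigr|\le\sqrt d\log d,\qquad \max_l|\xi_l^\top Z|\le\sqrt d\log d .
\end{equation}
Then $F_l=2d\cosh(x_l)\,(1+O(d^{-1/2}\log d))$, so the minimizer has $|x_l|\le d^{-1/5}$.
Let $l_0$ minimize $|x_l|$, and put $\tau_l=d^{1/3}x_l$ and $W_d(\tau_l)=d^{-1/3}(\xi_l-\xi_{l_0})^\top Z$.
In this window, \eqref{eqReg} and \eqref{eqTyp} give
\begin{equation}\label{eqLocal}
d^{-1/3}(F_l-F_{l_0})=(1+o(1))\tau_l^2+2W_d(\tau_l)+o(1+|\tau_l|).
\end{equation}
By \eqref{eqInc}, the centered Gaussian process $W_d$ has increment variances $(2+o(1))|\tau_l-\tau_j|$.
Its linear interpolation therefore converges in law to $\sqrt2\,W$ on compact intervals, with tightness given by Kolmogorov's criterion.

The Sudakov--Fernique inequality gives $\rE\max_{|\tau_l|\le2^{j+1}}|W_d(\tau_l)|=O(2^{j/2})$, the maximum being taken within the window.
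Expression \eqref{eqLocal} is nonpositive at the minimizer.
By Markov's inequality, the probability that \eqref{eqTyp} holds and the minimizer has $2^j\le|\tau_l|\le2^{j+1}$ is $O(2^{-3j/2})$ for $j\ge2$.
The minimizers are thus tight, and Lemma~\ref{lemChernoff} proves the claim.

\emph{Step 4: alignment.}
With probability at least $p'-o(1)>p$, the point $y$ is not misleading and \eqref{eqDeep} and \eqref{eqTyp} hold.
Then $u_0(y)$ points away from the minimizing node $\vartheta_l$, and
\[
Z^\top u_0(y)=\frac{\|Z\|^2+e^{x_l}\xi_l^\top Z}{\|Z+e^{x_l}\xi_l\|}
=\sqrt{\frac d{1+e^{2x_l}}}+O(\log d)\ge\sqrt{\frac d2}+\frac\alpha3\,d^{1/6}
\]
for large $d$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{propFractal}]
Apply Lemma~\ref{lemTree} with some $p'\in(p,1/2)$, and call its constant $c'$.
Put $r=\sigma/d^4$ and
\[
E=\Bigl\{\sum_{i\ge0}r^ia_i:\ a_i\in A\Bigr\}.
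\]
This set lies in the ball of radius $2\sqrt d$.
The open balls $U_a$ with center $a\in A$ and radius $d^3r=\sigma/d$ have disjoint closures, and $a+rE\subset U_a$.
By the dimension formula for self-similar sets with disjoint pieces~\cite{Hut}, $\dimH E=\log|A|/\log(1/r)$.
This lies between $d/2-O(\sqrt d\log d)$ and $d/2$.

Define $u(y)=u_0(y)$ outside the closures of the balls, and recursively $u(y)=u((y-a)/r)$ for $y\in U_a$.
The recursion continues forever only on the null set $E$.
So $u$ is smooth on an open set of full measure.

Work on the event $0.9\sqrt d\le\|Z\|\le2\sqrt d$, which has probability $1-o(1)$.
Write $\theta=a+r\theta'$ with $a\in A$ and $\theta'\in E$, and put $y=\theta+Z/\sqrt t$.
If $tr^2\ge d^{-4}$, then $y\in U_a$, so $u(y)=u(\theta'+Z/\sqrt{tr^2})$ with the same $Z$.
Repeating this reduction, we may assume $d^{-4}\le t<d^{-4}r^{-2}=d^4\sigma^{-2}$.

Now $y=a+Z'/\sqrt t$, where $Z'-Z=\sqrt t\,r\theta'$ is deterministic and has norm at most $2d^{-3/2}$.
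The laws of $Z'$ and $Z$ thus differ by $o(1)$ in total variation.
By Lemma~\ref{lemTree}(iii), with probability at least $p'-o(1)$, the point $y$ avoids the closures of all balls other than $U_a$, and
$Z^\top u_0(y)\ge\sqrt{d/2}+c'd^{1/6}-o(1)$.

If $y$ is outside the closure of $U_a$, then $u(y)=u_0(y)$.
If $y\in U_a$, then $u(y)=u(y')$ with $y'=\theta'+Z/\sqrt{tr^2}$, whose second term has norm at least $0.9d^{5/2}$.
Hence $u(y')=u_0(y')$, and Lemma~\ref{lemTree}(ii) gives $u_0(y')=Z/\|Z\|+O(d^{-2})$.
In this case $Z^\top u(y)\ge0.8\sqrt d$.
Both cases give the statement with $c=c'/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmLower}]
Fix $p\in(\delta,1/2)$ and take $c$ from Proposition~\ref{propFractal}.
Let $m$ be the least integer with $\sqrt{m/2}+cm^{1/6}\ge L+1$.
For large $L$ we have $m/2=L^2-\Theta(L^{4/3})$, so $m\le2L^2\le d$.

Take $E$ and $u$ in dimension $m$.
Apply Lemma~\ref{lemRealize} in dimension $m$, with $\gamma=1/2$, to the field $(s,y)\mapsto u(4\sqrt m\,y)$.
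This field does not depend on $s$, and it is almost surely defined at $\hat\theta_n$.
Let $\theta^*\in E/(4\sqrt m)$.
Proposition~\ref{propFractal}, with $t=n/(16m)$, shows that $Z^\top u(4\sqrt m\,\hat\theta_n)\ge L+1$ with probability at least $p$.
Hence, with probability at least $p-o(1)>\delta$, no $\lambda\ge0$ satisfies $f^*(\hat x_n(\lambda))\le f(x^*(L/\sqrt n))$.
So $\theta^*\in\cU_L$.

Add $d-m$ parameters that appear in no constraint.
Then $\cU_L$ contains $(E/(4\sqrt m))\times\bR^{d-m}$, whose codimension is at most
$m/2+O(\sqrt m\log m)\le L^2-c_\delta L^{4/3}$.
The problem has $2m+2\le4L^2+2$ uncertain constraints.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{propSparse}]
Choose $\gamma,T>0$ with $\Prob(L+2\gamma<\|Z\|<T/3)>\delta$.
Put $n_j=4^{j^2}$ and $\Lambda_j=T2^{-j^2}\mathbf Z^d$.
The intervals $(2^{-j^2-j},2^{-j^2+j})$, $j\ge1$, are disjoint.
For $s$ in the $j$th interval, let $u(s,y)$ be the direction to $y$ from its nearest point of $\Lambda_j$, wherever that point is unique and differs from $y$.
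Apply Lemma~\ref{lemRealize} to this field.

By Weyl's metric equidistribution theorem, $2^{j^2}\theta^*/T$ is equidistributed modulo $\mathbf Z^d$ for almost every $\theta^*$.
For such $\theta^*$, we have $\sqrt{n_j}\,\mathrm{dist}(\theta^*,\Lambda_j)\to0$ along a subsequence.
Take $n=n_j$ along it.
With probability tending to one, every $s$ with $\|Z\|_1/d\le\sqrt n\,s\le L+\gamma$ lies in the $j$th interval.
On the event $L+2\gamma<\|Z\|<T/3$, every such $s$ has $Z^\top u(s,\hat\theta_n)=\|Z\|-o(1)>L+\gamma$.
So, for large $j$ in the subsequence, with probability more than $\delta$ no scale meets the bound in~\eqref{G}.
\end{proof}

\end{document}
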